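\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\te}{\tilde\eta}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Convergence Analysis of Sequential Federated Learning\\ on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential federated learning (SFL), one model visits the clients in a random order and takes several stochastic gradient steps at each of them. Li and Lyu proved convergence bounds for SFL on heterogeneous data for strongly convex, general convex and non-convex objectives. Their proof uses ten lemmas and treats convex and non-convex objectives separately. In this paper, we derive all three bounds from a single recursion, using two short lemmas. The key observation is that convex and non-convex objectives satisfy the same pointwise inequality once the point at which gradients are compared is chosen suitably. The proof needs no additional assumption, and every constant in the bounds becomes smaller. It also covers partial participation and parallel federated learning.
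\end{abstract}

\section{Introduction}

Federated Learning (FL) trains a common model on data that stay with the clients \citep{mcmahan}. In parallel FL (PFL), the clients work at the same time and their models are averaged. In sequential FL (SFL), each client continues from where the previous one stopped \citep{chang}. When the clients hold different data, their local steps pull the model in different directions. This effect, called client drift \citep{karimireddy}, is the main thing a convergence proof has to control.

\citet[Theorem~1]{lilyu} proved upper bounds for SFL under the standard assumptions of FL, and observed that their drift terms are smaller than those for PFL by a factor equal to the number of clients. The purpose of this paper is to give a simpler proof of that theorem.

\paragraph{Setup.} There are $M\ge 2$ clients. Client $m$ has a data distribution $\mathcal D_m$ and a loss $f_m$, and the function to be minimized over $\R^d$ is
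\[
F(\x)\coloneqq\frac1M\sum_{m=1}^M F_m(\x),\qquad F_m(\x)\coloneqq\E_{\xi\sim\mathcal D_m}[f_m(\x;\xi)].
\]

\paragraph{Update rule of SFL.} Fix a learning rate $\eta>0$, a number $K\geq1$ of local steps and a starting point $\x^{(0)}$. Round $r$ draws a new uniform permutation $\pi$ of $\{1,\dots,M\}$ and makes $N\coloneqq MK$ steps. We number them by one index $t=0,\dots,N-1$, so that step $t$ is made by client $m_t\coloneqq\pi_{\lfloor t/K\rfloor+1}$:
\begin{equation}\label{eq:update}
\x_0=\x^{(r)},\qquad \x_{t+1}=\x_t-\eta\nabla f_{m_t}(\x_t;\xi_t),\qquad \x^{(r+1)}=\x_N.
\end{equation}
Here $\xi_t$ is a fresh sample from $\mathcal D_{m_t}$. The effective learning rate is $\te\coloneqq\eta MK$.

\section{Contributions}

\paragraph{Brief literature review.} The only proof of the theorem that we know is the original one; the journal version \citep{lilyu2} sketches it and refers back for the details. We use the numbering of the third arXiv version of \citet{lilyu}.

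For $K=1$ and exact gradients, SFL is Random Reshuffling (SGD-RR), and the work closest to ours in technique is that of \citet{mishchenko}. In the convex cases (their Theorems~2 and~3), they compare each gradient with its value at the minimizer, pay for the movement within an epoch with a term supplied by convexity, and use strong convexity only for the average objective. We borrow these ideas, as well as the covariance identity behind their Lemma~1. Their convex analysis views an epoch as an implicit gradient step, and their non-convex analysis is a separate argument. Similar cancellations for convex shuffling methods occur in \citet{cai} and \citet{liuzhou}. The convex inequality \eqref{eq:three} below is also known; \citet[Lemma~3]{dai} use it for FedDyn and SCAFFOLD. The weighted summation over rounds is from \citet{stich} and \citet{karimireddy}.

In other directions, \citet{lilyuliu} treat many orderings at once for non-convex objectives, and \citet{liu} allows $\eta$ of order $1/L$ for convex SGD-RR, where $L$ is the smoothness constant. We stay in the regime $\te=O(1/L)$ of the original theorem.

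\paragraph{Challenges.} The steps within a round are biased, since the current model depends on which clients have already been visited. The original proof handles this by bounding the drift $\sum_t\E\norm{\x_t-\x_0}^2$ in terms of the problem data. It evaluates a double sum of sampling variances in closed form, bounds the drift by an expression that contains the drift, solves that inequality, and inserts the result into a recursion. The drift and the recursion each require a four-term decomposition, and both are derived a second time for non-convex objectives.

\paragraph{Contributions.} Our proof differs in three ways (see Table~\ref{tab:proofs}).
\begin{itemize}
\item \emph{One recursion serves all three cases.} We compare gradients with their values at a free anchor point. Convex objectives anchored at the minimizer and non-convex objectives anchored at the start of the round satisfy the same inequality \eqref{eq:key}, and Lemma~\ref{lem:recursion} turns it into a recursion. We have not seen this common treatment elsewhere.
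\item \emph{The drift is never solved for.} Lemma~\ref{lem:drift} bounds both the drift and the update of the whole round, with no convexity and no condition on $\eta$. Its bound contains one unknown quantity, which cancels in the recursion.
\item \emph{Counting replaces the variance computation.} The centered gradients of distinct clients are negatively correlated, so it suffices to count the pairs of steps made by the same client.
\end{itemize}

\begin{table}[h]
\centering
\caption{Where each task is done in the two proofs.}\label{tab:proofs}
\smallskip
\begin{tabular}{lll}
\toprule
Task & \citet{lilyu} & This paper\\
\midrule
Noise, client order and drift & Lemmas 1, 3, 4, 6, 10 & Lemma~\ref{lem:drift}\\
Recursion for one round & Lemmas 2, 5, 9 & Lemma~\ref{lem:recursion}, with \eqref{eq:three} and \eqref{eq:young}\\
Summation over rounds & Lemmas 7, 8 (first parts) & the same argument, in line\\
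\bottomrule
\end{tabular}
\end{table}

\section{Convergence theory}

\paragraph{Notations.} The norm $\norm{\cdot}$ is Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. In the \emph{general convex} case every $F_m$ is convex. In the \emph{strongly convex} case, $F$ is in addition $\mu$-strongly convex with $\mu>0$; this holds in particular if every $F_m$ is, as \citet{lilyu} assume. In the \emph{non-convex} case no convexity is required.

\subsection{Assumptions}

Throughout, $F$ has a finite lower bound $F^\ast$. In the two convex cases, $F^\ast=F(\x^\ast)$ for a minimizer $\x^\ast$. The following assumptions are those of \citet{lilyu}.

\begin{assumption}\label{asm:smooth}
The functions $F_1,\dots,F_M$ are $L$-smooth.
\end{assumption}

\begin{assumption}\label{asm:noise}
Given the current permutation and everything that precedes step $t$, the noise $\vn_t\coloneqq\nabla f_{m_t}(\x_t;\xi_t)-\nabla F_{m_t}(\x_t)$ has mean zero and expected squared norm at most $\sigma^2$.
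\end{assumption}

\begin{assumption}\label{asm:het}
In the non-convex case, there are constants $\beta$ and $\zeta$ with
\[
\frac1M\sum_{m=1}^M\norm{\nabla F_m(\x)-\nabla F(\x)}^2\le\beta^2\norm{\nabla F(\x)}^2+\zeta^2\qquad\text{for all }\x.
\]
In the convex cases, heterogeneity enters only through $\zeta_\ast^2\coloneqq\frac1M\sum_{m=1}^M\norm{\nabla F_m(\x^\ast)}^2$.
\end{assumption}

\subsection{Convergence analysis of SFL}

\begin{theorem}\label{thm:SFL}
Let Assumptions~\ref{asm:smooth}--\ref{asm:het} hold and let $R\ge1$. Write $D\coloneqq\norm{\x^{(0)}-\x^\ast}$ and $A\coloneqq F(\x^{(0)})-F^\ast$. The iterates of SFL satisfy the following bounds.

\smallskip\noindent\textbf{Strongly convex:} Let $\bar\x^{(R)}$ be the average of $\x^{(0)},\dots,\x^{(R)}$ with weights proportional to $w_r=(1-\frac{\mu\te}{2})^{-(r+1)}$. For every $\te$ with $\frac1{\mu(R+1)}\le\te\le\frac1{4L}$,
\[
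\E[F(\bar\x^{(R)})-F^\ast]\le\frac32\mu D^2\exp\Big(-\frac{\mu\te R}{2}\Big)+\frac{2\te\sigma^2}{MK}+\frac{4L\te^2\sigma^2}{MK}+\frac{4L\te^2\zeta_\ast^2}{M}.
\]

\noindent\textbf{General convex:} Let $\bar\x^{(R)}$ be the plain average of $\x^{(0)},\dots,\x^{(R)}$. For every $\te\le\frac1{4L}$,
\[
\E[F(\bar\x^{(R)})-F^\ast]\le\frac{D^2}{2\te R}+\frac{\te\sigma^2}{MK}+\frac{2L\te^2\sigma^2}{MK}+\frac{2L\te^2\zeta_\ast^2}{M}.
\]

\noindent\textbf{Non-convex:} Let $\bar\x^{(R)}$ be one of $\x^{(0)},\dots,\x^{(R)}$, with the index drawn uniformly and independently. For every $\te\le\frac1{6L\sqrt{1+\beta^2/M}}$,
\[
\E\norm{\nabla F(\bar\x^{(R)})}^2\le\frac{4A}{\te R}+\frac{4L\te\sigma^2}{MK}+\frac{8L^2\te^2\sigma^2}{MK}+\frac{8L^2\te^2\zeta^2}{M}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:SFL}. Theorem~\ref{thm:SFL} contains Theorem~1 of \citet{lilyu}. The outputs $\bar\x^{(R)}$ and the four terms of each bound are the same, and Table~\ref{tab:constants} compares the coefficients and the learning rates.

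In the strongly convex case, their statement assumes $R\ge6L/\mu$ and asserts the bound for some $\te\le\frac1{6L}$. For such $R$, the interval $[\frac1{\mu(R+1)},\frac1{6L}]$ is nonempty, and Theorem~\ref{thm:SFL} applies at each of its points. The same lower limit on $\te$ is used in the proof of their Lemma~7. Thus we cover every learning rate that their proof covers, and the tuned rates of their Corollary~1 follow with the same choices of $\te$.

\begin{table}[h]
\centering
\caption{Coefficients of the four terms, and the largest admissible value of $L\te$.}\label{tab:constants}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\toprule
& \multicolumn{2}{l}{\citet{lilyu}} & \multicolumn{2}{l}{Theorem~\ref{thm:SFL}}\\
\midrule
Strongly convex & $\frac92,\ 12,\ 18,\ 18$ & $\frac16$ & $\frac32,\ 2,\ 4,\ 4$ & $\frac14$\\
General convex & $3,\ 12,\ 18,\ 18$ & $\frac16$ & $\frac12,\ 1,\ 2,\ 2$ & $\frac14$\\
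Non-convex & $10,\ 20,\ \frac{75}4,\ \frac{75}4$ & $\frac16(1+\beta^2/M)^{-1}$ & $4,\ 4,\ 8,\ 8$ & $\frac16(1+\beta^2/M)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{PFL vs.\ SFL on heterogeneous data}

\citet{lilyu} also treat partial participation and PFL, and our argument recovers those results too. Suppose that only the clients $\pi_1,\dots,\pi_S$ train in a round, where $1\le S\le M$. In SFL they train in turn, and $\te\coloneqq\eta SK$. In PFL each makes $K$ steps from $\x^{(r)}$, the mean of the $S$ results is $\x^{(r+1)}$, and $\te\coloneqq\eta K$.

\begin{theorem}\label{thm:both}
Put $\lambda\coloneqq\frac{M-S}{S(M-1)}$, and let $\rho\coloneqq1/S$ for SFL and $\rho\coloneqq1$ for PFL. Theorem~\ref{thm:SFL} holds for both methods after these changes. In the second term of each bound, $\frac{\sigma^2}{MK}$ becomes $\frac{\sigma^2}{SK}+\lambda\zeta_\ast^2$, with $\zeta$ for $\zeta_\ast$ in the non-convex case. In the last two terms, $\frac1M$ becomes $\rho$. In the non-convex case, the condition on $\te$ becomes $\te\le\frac1{6L(1+\rho\beta^2)}$.
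\end{theorem}

The proof is in Appendix~\ref{app:both}. The two upper bounds differ only through $\rho$, which has a simple meaning. During a round, a model in SFL goes through $SK$ steps and a model in PFL through $K$ steps. In either case, $\rho$ is the fraction of the ordered pairs of these steps that belong to the same client.

\section{Conclusion}

The three upper bounds of \citet{lilyu} follow from one displacement estimate and one recursion. The convex and non-convex cases differ only in the anchor and the potential function. We leave open whether an equally short argument can reach, for SFL, the larger learning rates now known for SGD-RR.

\appendix

\section{Preliminaries}

We quote two textbook inequalities \citep[Lemma~1.2.3 and Theorem~2.1.5]{nesterov}, both of which the original proof also uses. For an $L$-smooth function $h$ on $\R^d$ and all $\y,\z$,
\begin{align}
h(\z)&\le h(\y)+\inp{\nabla h(\y)}{\z-\y}+\tfrac L2\norm{\z-\y}^2,\label{eq:upper}\\
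h(\z)&\ge h(\y)+\inp{\nabla h(\y)}{\z-\y}+\tfrac1{2L}\norm{\nabla h(\y)-\nabla h(\z)}^2\quad\text{if $h$ is convex}.\label{eq:lower}
\end{align}
The gradients $\nabla F_m$ grow at most linearly and the noise has bounded variance. By induction, all iterates have finite second moments, so every expectation below is finite.

\section{Proof of Theorem~\ref{thm:SFL}}\label{app:SFL}

Fix a round $r$, write $\x\coloneqq\x^{(r)}$, and let $\E_r$ denote expectation given the earlier rounds. Choose an \emph{anchor} $\vu\in\R^d$, which may depend on $\x$, and define
\[
\va_m\coloneqq\nabla F_m(\vu)-\nabla F(\vu),\qquad \ve_t\coloneqq\nabla F_{m_t}(\x_t)-\nabla F_{m_t}(\vu),
\]
\[
V\coloneqq\frac1M\sum_{m=1}^M\norm{\va_m}^2,\qquad \gE\coloneqq\frac1N\sum_{t<N}\E_r\norm{\ve_t}^2,\qquad B\coloneqq\norm{\nabla F(\vu)}^2+\frac{\sigma^2}N.
\]
The quantity $\gE$ is the one that will cancel.

\subsection{Bounding the client drift}

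\begin{lemma}\label{lem:drift}
For $0\le t\le N$,
\[
\E_r\norm{\x_t-\x}^2\le2\te^2\Big(\gE+B+\frac VM\Big),
\]
and for $t=N$ the term $V/M$ can be omitted.
\end{lemma}

\begin{proof}
By \eqref{eq:update},
\begin{equation}\label{eq:split}
\x-\x_t=\eta\sum_{j<t}\ve_j+\eta\Big(t\nabla F(\vu)+\sum_{j<t}\vn_j+\sum_{j<t}\va_{m_j}\Big).
\end{equation}
Cauchy--Schwarz gives $\E_r\norm{\sum_{j<t}\ve_j}^2\le N^2\gE$. In the parentheses, the first vector is constant, the second is a sum of martingale differences given $\pi$, and the third is a function of $\pi$ with mean zero. Their second moments therefore add, and the first two contribute at most $N^2\norm{\nabla F(\vu)}^2+N\sigma^2=N^2B$.

For the third, $\E_r\inp{\va_{m_i}}{\va_{m_j}}=V$ if steps $i$ and $j$ belong to the same client, and there are at most $NK$ such ordered pairs. For every other pair, since $\sum_m\va_m=0$,
\[
\E_r\inp{\va_{m_i}}{\va_{m_j}}=\frac1{M(M-1)}\sum_{m\ne m'}\inp{\va_m}{\va_{m'}}=-\frac V{M-1}\le0.
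\]
So the third vector contributes at most $NKV=N^2V/M$. For $t=N$ it equals $K\sum_m\va_m=0$. Now apply $\norm{\y+\z}^2\le2\norm{\y}^2+2\norm{\z}^2$ to \eqref{eq:split} and use $\eta N=\te$.
\end{proof}

\subsection{Finding the recursion}

\begin{lemma}\label{lem:recursion}
Let $\Psi$ be $L$-smooth and let $\te\le\frac1{4L}$. Suppose that there are numbers $p_1,\dots,p_M$, with average $P$, such that for all $m$ and $\y$,
\begin{equation}\label{eq:key}
\inp{\nabla\Psi(\x)}{\nabla F_m(\y)}\ge p_m+\tfrac12\norm{\nabla F_m(\y)-\nabla F_m(\vu)}^2-L^2\norm{\y-\x}^2.
\end{equation}
Then
\[
\E_r\Psi(\x_N)\le\Psi(\x)-\te P+L\te^2B+2L^2\te^3\Big(B+\frac VM\Big).
\]
\end{lemma}

\begin{proof}
Each $\vn_t$ has mean zero and each $m_t$ is uniform. We apply \eqref{eq:upper}, then \eqref{eq:key} with $m=m_t$ and $\y=\x_t$, and then Lemma~\ref{lem:drift}:
\begin{align*}
\E_r\Psi(\x_N)-\Psi(\x)
&\le-\frac{\te}N\sum_{t<N}\E_r\inp{\nabla\Psi(\x)}{\nabla F_{m_t}(\x_t)}+\frac L2\E_r\norm{\x_N-\x}^2\\
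&\le-\te P-\frac{\te}2\gE+\frac{L^2\te}N\sum_{t<N}\E_r\norm{\x_t-\x}^2+\frac L2\E_r\norm{\x_N-\x}^2\\
&\le-\te P-\frac{\te}2\gE+2L^2\te^3\Big(\gE+B+\frac VM\Big)+L\te^2(\gE+B).
\end{align*}
The total coefficient of $\gE$ is negative, because $2L^2\te^2+L\te\le\frac38<\frac12$.
\end{proof}

It remains to choose $\vu$ and $\Psi$, check \eqref{eq:key}, and sum over $r=0,\dots,R$. The last summand involves an extra iterate $\x^{(R+1)}$, which is needed only in the analysis.

\subsection{Strongly convex and general convex cases}

Take $\vu=\x^\ast$ and $\Psi=\frac L2\norm{\cdot-\x^\ast}^2$, so that $B=\sigma^2/N$ and $V=\zeta_\ast^2$. For $h=F_m$, subtracting \eqref{eq:lower} at $\z=\x^\ast$ from \eqref{eq:upper} at $\z=\x$ gives
\begin{equation}\label{eq:three}
\inp{\x-\x^\ast}{\nabla F_m(\y)}\ge F_m(\x)-F_m(\x^\ast)+\tfrac1{2L}\norm{\nabla F_m(\y)-\nabla F_m(\x^\ast)}^2-\tfrac L2\norm{\y-\x}^2.
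\end{equation}
Multiplied by $L$, this implies \eqref{eq:key} with $p_m=L(F_m(\x)-F_m(\x^\ast))$ and $P=L(F(\x)-F^\ast)$. Let $d_r\coloneqq\E\norm{\x^{(r)}-\x^\ast}^2$ and $\delta_r\coloneqq\E F(\x^{(r)})-F^\ast$. Lemma~\ref{lem:recursion}, divided by $L/2$, yields
\begin{equation}\label{eq:convex}
2\te\delta_r\le d_r-d_{r+1}+2\te C,\qquad C\coloneqq\frac{\te\sigma^2}N+2L\te^2\Big(\frac{\sigma^2}N+\frac{\zeta_\ast^2}M\Big).
\end{equation}

\paragraph{Strongly convex case.} Put $q\coloneqq1-\mu\te/2$, which lies in $(0,1)$ as $\mu\le L$. Strong convexity of $F$ gives $\delta_r\ge\frac\mu2d_r$, so \eqref{eq:convex} implies $\te\delta_r\le qd_r-d_{r+1}+2\te C$. After multiplication by $w_r=q^{-(r+1)}$ the sum telescopes. With $W\coloneqq\sum_{r=0}^Rw_r$, Jensen's inequality gives
\[
\E F(\bar\x^{(R)})-F^\ast\le\frac{D^2}{\te W}+2C.
\]
For $s\coloneqq\mu\te(R+1)/2\ge\frac12$ we have $\te W=\frac2\mu(q^{-(R+1)}-1)\ge\frac2\mu(e^s-1)\ge\frac2{3\mu}e^s$. The first term is thus at most $\frac32\mu D^2e^{-\mu\te R/2}$, as claimed.

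\paragraph{General convex case.} Summing \eqref{eq:convex} and using Jensen's inequality gives
\[
\E F(\bar\x^{(R)})-F^\ast\le\frac{D^2}{2\te(R+1)}+C.
\]

\subsection{Non-convex case}

Take $\vu=\x$ and $\Psi=F$. With $G\coloneqq\norm{\nabla F(\x)}$, we have $B=G^2+\sigma^2/N$ and $V\le\beta^2G^2+\zeta^2$. The vector $\ve\coloneqq\nabla F_m(\y)-\nabla F_m(\x)$ has norm at most $L\norm{\y-\x}$, so
\begin{equation}\label{eq:young}
\inp{\nabla F(\x)}{\ve}\ge-\tfrac12G^2-\tfrac12\norm{\ve}^2\ge-\tfrac12G^2+\tfrac12\norm{\ve}^2-L^2\norm{\y-\x}^2.
\end{equation}
This is \eqref{eq:key} with $p_m=\inp{\nabla F(\x)}{\nabla F_m(\x)}-\frac12G^2$ and $P=\frac12G^2$. Lemma~\ref{lem:recursion} yields
\begin{equation}\label{eq:nonconvex}
\E_rF(\x_N)\le F(\x)-\te\Big[\frac12-L\te-2L^2\te^2\Big(1+\frac{\beta^2}M\Big)\Big]G^2+\frac{L\te^2\sigma^2}N+2L^2\te^3\Big(\frac{\sigma^2}N+\frac{\zeta^2}M\Big).
\end{equation}
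The square bracket is at least $\frac12-\frac16-\frac1{18}>\frac14$. Taking expectations, summing over $r$ and using $F\ge F^\ast$, we obtain
\[
\frac1{R+1}\sum_{r=0}^R\E\norm{\nabla F(\x^{(r)})}^2\le\frac{4A}{\te(R+1)}+\frac{4L\te\sigma^2}N+8L^2\te^2\Big(\frac{\sigma^2}N+\frac{\zeta^2}M\Big).
\]
The left side equals $\E\norm{\nabla F(\bar\x^{(R)})}^2$. This completes the proof of Theorem~\ref{thm:SFL}.\qed

\section{Proof of Theorem~\ref{thm:both}}\label{app:both}

Now let $N\coloneqq SK$ and number the steps client by client. For $t<N$, let $\x_t$ be the point at which step $t$ evaluates its gradient, and let $\x_N\coloneqq\x^{(r+1)}$. Keep the other notation of Appendix~\ref{app:SFL}. For both methods,
\[
\x-\x_N=\frac{\te}N\sum_{t<N}\big(\nabla F_{m_t}(\x_t)+\vn_t\big).
\]
Counting both kinds of pairs gives $\E_r\norm{\sum_{t<N}\va_{m_t}}^2=NKV-\frac{N(N-K)}{M-1}V=N^2\lambda V$. The proof of Lemma~\ref{lem:drift} therefore shows that $\E_r\norm{\x_N-\x}^2\le2\te^2(\gE+B+\lambda V)$. We also have
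\[
\frac1N\sum_{t<N}\E_r\norm{\x_t-\x}^2\le2\te^2(\gE+B'),\qquad B'\coloneqq\norm{\nabla F(\vu)}^2+\rho\Big(\frac{\sigma^2}K+V\Big).
\]
For SFL, this is the proof of Lemma~\ref{lem:drift} with $NKV=N^2V/S$. For PFL, let $J$ be the set of the $K$ steps of client $m_t$. Only the earlier steps in $J$ enter \eqref{eq:split}, so
\[
\E_r\norm{\x_t-\x}^2\le2\eta^2\Big(K\sum_{j\in J}\E_r\norm{\ve_j}^2+K^2\norm{\nabla F(\vu)}^2+K\sigma^2+K^2V\Big),
\]
and averaging over $t$ gives the claim. With these two estimates, the proof of Lemma~\ref{lem:recursion} gives
\[
\E_r\Psi(\x_N)\le\Psi(\x)-\te P+L\te^2(B+\lambda V)+2L^2\te^3B'.
\]
We choose $\vu$ and $\Psi$ as before, and the error terms in \eqref{eq:convex} and \eqref{eq:nonconvex} change as the theorem states. The square bracket in \eqref{eq:nonconvex} becomes $\frac12-L\te(1+\lambda\beta^2)-2L^2\te^2(1+\rho\beta^2)$, which still exceeds $\frac14$ because $\lambda\le\rho$. The summations over rounds are unchanged.\qed

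\end{document}
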